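# Network Dependence Testing at the Oracle Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a network is independent of the attributes of its nodes must often be decided from one sparse graph whose model is unknown. Lee, Shen and Vogelstein gave a consistency theorem for this problem on exchangeable graphs of fixed edge density. We determine how many nodes are needed at every edge density ρ, and construct one permutation test that attains this number. For any graphon bounded away from zero and any attribute law, there are two cases. If a tree with κ edges is the smallest to reveal the dependence, the critical sample size has order $\rho^{-\kappa/(\kappa+1)}$. If no tree reveals it, there is a sharp threshold of order $1/\rho$. Hence, whenever the likelihood ratio test that knows the whole model is consistent with $n$ nodes, our test is consistent with $(1+\varepsilon)n$ nodes. The main step shows that, at bounded degree and away from the threshold, the mutual information between graph and attributes is either bounded or linear in $n$. The test is not computationally efficient.

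**Keywords:** exchangeable graph, sparse graphon, permutation test, mutual information, sharp threshold

## 1 Introduction

Network data in the social and biological sciences commonly consist of an adjacency matrix $\mathbf A$ on $n$ nodes and attributes $\mathbf X=(x_1,\dots,x_n)$. A first question is whether the two are related at all. It is hardest to answer when the graph is sparse, because a node with few neighbours reveals little about its position in the network.

Fosdick and Hoff (2015) treated the question with a Gaussian latent factor model. Lee, Shen and Vogelstein (2017) combined diffusion maps with distance-based correlations; see also Lee et al. (2019). Their Theorem 2 asserts consistency against dependence between the attributes and a diffusion embedding of fixed dimension, for an infinitely exchangeable graph and attributes with finite second moment. Fuchs-Kreiß and Levin (2025) allow high-dimensional attributes under a low-rank model. For dependence between latent position graphs, Wen et al. (2023) give a consistent permutation test, and Wen and Szabó (2026) obtain estimation rates. These works do not locate the sample size at which testing becomes possible.

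Sharp thresholds are known when the null hypothesis is a graph without structure. Examples are Mossel et al. (2015), Coja-Oghlan et al. (2018a,b) and, with Gaussian covariates, Lu and Sen (2023). The closest result is that of Mossel, Sly and Sohn (2024). They prove that a sparse block model is contiguous to its structureless counterpart below the weak recovery threshold, and exponentially separated from it along a subsequence above the threshold. Under the null hypothesis of independence, however, the graph keeps all of its latent structure. That structure may be infinite-dimensional and partly recoverable, so the usual second moment computation is unavailable. For certain other problems with two structured hypotheses, Skeja et al. (2026) obtain sharp thresholds within the class of low-degree tests.

In this paper we strengthen consistency to optimality at each alternative. We give one exact permutation test that is consistent against every alternative whenever the degree diverges, with no rank, smoothness or moment condition. For graphons bounded away from zero, it needs at most $1+\varepsilon$ times as many nodes as the oracle likelihood ratio test. This holds at every density, including bounded and vanishing degree.

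Section 2 sets up the model. Section 3 presents the test and the theorems, and Section 4 computes the critical sample size in two examples. Section 5 concludes, and the proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Exchangeable Graphs with Attributes

Let $(\xi_i,x_i)$ be i.i.d. copies of a pair $(\xi,x)$ in a product $\Omega\times\mathcal X$ of standard Borel spaces. The latent position $\xi$ has law $\pi$. Let $W:\Omega^2\to[0,1]$ be symmetric and measurable, and let $\rho\in(0,1]$. Given all the pairs, the edges of a simple undirected graph are independent, with

$$\mathbf A_{ij}\sim \mathrm{Bernoulli}\big(\rho W(\xi_i,\xi_j)\big),\qquad i<j. \tag{1}$$

With $\rho=1$ this is the general ergodic, infinitely exchangeable simple graph with attributes (Aldous, 1981). Letting $\rho\to0$ gives the sparse model of Bollobás et al. (2007).

Write $w_\xi=W(\xi,\cdot)\in L^2(\pi)$. The null hypothesis is

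$$H_0:\ x\text{ is independent of }w_\xi .$$

By the spectral expansion of $W$, the value $W(\xi_i,\xi_j)$ is almost surely a function of $(w_{\xi_i},w_{\xi_j})$. So $H_0$ makes $\mathbf A$ and $\mathbf X$ independent for every $n$. Lemma 1 below gives the converse.

### 2.2 Mutual Information and Tree Order

Let $P$ be the law of $(\mathbf A,\mathbf X)$ and $Q$ the product of its two marginals. The mutual information $I(n,\rho)=\mathrm{KL}(P\|Q)$ is nondecreasing in $n$.

The *oracle test* is the Neyman–Pearson test of $Q$ against $P$. A test is *consistent* along a sequence of pairs $(n,\rho)$ if its power tends to one at every level. By data processing, any test with level $\alpha$ under $Q$ and power $\beta$ under $P$ satisfies

$$\beta\log(1/\alpha)\le I(n,\rho)+\log 2. \tag{2}$$

Thus not even the oracle is consistent if $I$ stays bounded along a subsequence.

For a tree $t$ on $\{1,\dots,v\}$, put

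$$g_t(x_1,\dots,x_v)=E\Big[\prod_{ab\in t}W(\xi_a,\xi_b)\,\Big|\,x_1,\dots,x_v\Big].$$

The *tree order* $\kappa$ is the least number of edges of a tree for which $g_t$ is not almost surely constant. If there is no such tree, $\kappa=\infty$.

## 3 Network Dependence Testing

### 3.1 A Permutation Approach

Fix a refining sequence of finite partitions that generates the σ-field of $\mathcal X$. We call their elements cells.

**Input:** The adjacency matrix $\mathbf A$, the attributes $\mathbf X$ and a level $\alpha$.

**Step 1:** *Tree counts.* For each tree on $\{1,\dots,v\}$ and cells $C_1,\dots,C_v$, count the injective homomorphisms $\iota$ from the tree to the graph with $x_{\iota(a)}\in C_a$ for all $a$. Enumerate these statistics by $i\ge1$.

**Step 2:** *Block likelihoods.* A template $\theta$ consists of one of the partitions, a finite label set, a positive rational probability vector on the labels for each cell, and a symmetric matrix $B$ with positive rational entries. It defines a law $P_\theta(\mathbf A\mid\mathbf X)$ as follows. Each node draws a label $z_a$ from the vector of its cell, and edges appear independently with probabilities $\min(B_{z_az_b}/n,1/2)$. Enumerate the templates as $\theta_i$, $i\ge1$. For $j\ge0$, form $\mathbf A^{(j)}$ by keeping each edge independently with probability $2^{-j}$, and compute $\log P_{\theta_i}(\mathbf A^{(j)}\mid\mathbf X)$.

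**Step 3:** *Permutation p-values.* For each statistic, find the fraction of the $n!$ permutations of the attributes that give a value at least as large as the observed one. Call these fractions $p_i$ for Step 1 and $p_{ij}$ for Step 2.

**Output:** Reject $H_0$ if some $p_i\le\alpha2^{-i-1}$ or some $p_{ij}\le\alpha2^{-i-1}/\{(j+1)(j+2)\}$.

Every p-value is at least $1/n!$, so only finitely many statistics need to be evaluated. The procedure uses no knowledge of $W$, $\rho$ or the law of $(\xi,x)$.

### 3.2 Theoretical Properties

Limits are taken along an arbitrary sequence of pairs $(n,\rho)$ with $n\to\infty$. We use two conditions.

**(C1)** The data follow (1), with $W$ and the law of $(\xi,x)$ fixed.

**(C2)** $W\ge c_0$ for some constant $c_0>0$.

The first result says that sublinear information becomes bounded once any fixed fraction of the nodes is removed.

**Theorem 1.** *Assume (C1) and (C2). Let $0<d<d'$, and let $\rho\to0$ along any sequence. Then*

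$$I(\lfloor d'/\rho\rfloor,\rho)=o(1/\rho)\quad\Longrightarrow\quad I(\lfloor d/\rho\rfloor,\rho)=O(1).$$

The next lemma covers large and small degrees.

**Lemma 1.** *Assume (C1).*

*(a) If $H_0$ fails, there are $d_+,c>0$ such that $I(n,\rho)\ge cn$ whenever $n\rho\ge d_+$ and $n$ is large.*

*(b) Under (C2), there are $d_-\in(0,1)$ and $C$ such that $I(n,\rho)\le C\{1+n(n\rho)^\kappa\}$ whenever $n\rho\le d_-$. The second term is zero if $\kappa=\infty$.*

Together they lead to the main theorem.

**Theorem 2.** *Assume (C1). The test of Section 3.1 has level $\alpha$ under $H_0$, for every $n$ and $\rho$. If $H_0$ fails, the following hold.*

1. *The test is consistent whenever $n\rho\ge d_+$. In particular, it is consistent whenever $n\rho\to\infty$.*
2. *Suppose $\kappa<\infty$, and put $n^*(\rho)=\rho^{-\kappa/(\kappa+1)}$. The test is consistent if $n/n^*(\rho)\to\infty$. Under (C2), if $n=O(n^*(\rho))$, then $I(n,\rho)=O(1)$ and no test is consistent.*
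3. *Suppose $\kappa=\infty$ and (C2) holds. There is a function $n^*(\rho)$, of order $1/\rho$ as $\rho\to0$, with the following property for every $\varepsilon>0$. The test is consistent if $n\ge(1+\varepsilon)n^*(\rho)$. If $n\le(1-\varepsilon)n^*(\rho)$, then $I(n,\rho)=O(1)$ and no test is consistent.*

**Corollary 1.** *Assume (C1) and (C2). If the oracle test is consistent along $(n,\rho)$, then the test of Section 3.1 is consistent along $(\lceil(1+\varepsilon)n\rceil,\rho)$ for every $\varepsilon>0$. If $\kappa<\infty$, one may take $\varepsilon=0$.*

### 3.3 Discussions

Part 1 with fixed $\rho$ is the regime of Lee, Shen and Vogelstein (2017), restricted to simple undirected graphs. It covers every dependence between $\mathbf A$ and $\mathbf X$, whether or not a chosen embedding retains it. We replace their statistic because, at bounded degree, the transition matrix has eigenvalue one with multiplicity of order $n$. Its leading eigenvectors are then constant on each connected component.

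The proof of Theorem 1 splits $W$ into a part $\bar W$ that the data can partly recover and a remainder $\phi$. Sublinear information forces the attributes to be independent of the recoverable part. In a slightly smaller graph, information about $\phi$ then decays exponentially along paths. We use this decay to show that each node carries only $O(1/n)$ information about $\phi$.

Several ingredients come from earlier work.

- Revealing a few latent positions to decorrelate a posterior is the pinning method of Montanari (2008) and Coja-Oghlan et al. (2018b).
- Barbier and Panchenko (2022) derive concentration of posterior marginals from concentration of a free energy. Dominguez and Mourrat (2024) relate limits in block models to fixed points.
- The second moment argument on trees follows Kesten and Stigum (1966) and the robust reconstruction of Janson and Mossel (2004).
- El Alaoui et al. (2020) use a self-bounding cavity inequality in the spiked Wigner model.
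- Decoupling by random selection goes back to Bourgain and Tzafriri (1987).

The new step is to prove the contraction around an arbitrary, unknown recoverable part, with errors that are small relative to a quantity barely larger than $1/n$.

## 4 Examples

### 4.1 Random Dot Product Graph

Let $\xi\in[1/2,1]$ and $W(\xi,\xi')=\xi\xi'$. Then $g_t=\prod_aE[\xi_a^{\deg a}\mid x_a]$, so $\kappa$ is the least $k$ for which $E[\xi^k\mid x]$ is not constant. Every finite tree order therefore occurs. If the attribute changes the variance of $\xi$ but not its mean, the critical sample size is $\rho^{-2/3}$. At that size the average degree tends to zero.

### 4.2 Stochastic Block Model

Let $\xi=(a,b)$ be uniform on $\{\pm1\}^2$, let $x=ab$, and let $W=(1+\lambda aa'+\lambda bb')/2$ with $0<\lambda<1/2$. Integrating out a leaf given its attribute always yields $1/2$, so $\kappa=\infty$ although $H_0$ fails. We show that $\rho n^*(\rho)\to\lambda^{-2}$, by the arguments of Mossel et al. (2015). Let $n\rho\to d$.

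Suppose $d\lambda^2<1$. Given $\mathbf X$, with class sizes $n_\pm$, compare the graph with the Erdős–Rényi graph of density $\rho/2$. The likelihood ratio has second moment at most

$$\prod_\pm Ee^{\beta S_\pm^2/2}\le\prod_\pm(1-\beta n_\pm)^{-1/2},\qquad\beta=\frac{2\rho\lambda^2}{1-\rho/2},$$

where $S_\pm$ is a sum of $n_\pm$ random signs. This is bounded outside an event of exponentially small probability, on which the conditional divergence is $O(n)$. Hence $I=O(1)$.

Suppose $d\lambda^2>1$, and count the $k$-cycles among the nodes with $x=1$. The limiting mean is $(d/4)^k\{1+(2\lambda)^k\}/(2k)$ under $P$ and $(d/4)^k\{1+2\lambda^k\}/(2k)$ under $Q$. The limiting variances equal these means. The squared standardized difference has order $(d\lambda^2)^k/k$, which is unbounded in $k$. Hence the oracle is consistent.

## 5 Conclusion

For graphons bounded away from zero, not knowing the model asymptotically costs nothing in the number of nodes needed to detect dependence.

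Several questions remain open here. The test takes at least exponential time as written. The lower bounds use (C2). When $\kappa=\infty$, we do not prove that $\rho n^*(\rho)$ converges in general, and we make no claim for $n=(1+o(1))n^*(\rho)$. Weighted graphs, directed graphs and two-graph testing are not treated.

## A Proofs

Until the proof of Lemma 1, we assume (C1) and (C2), with $n=\lfloor d/\rho\rfloor$ and $\rho\le1/2$. Constants $C$ may depend on $c_0$ and on the degree parameters. Dependence on a depth $\ell$ is displayed. We write $\|\cdot\|$ for the $L^2(\pi)$ norm and put $D=Ew_\xi$. The symbol $E_\xi$ averages the latent positions of fresh i.i.d. nodes given their attributes, with everything else held fixed.

*Messages.* Let $\mathcal S=\{m\in L^2(\pi):c_0\le m\le1\}$, and fix a jointly measurable version of $(m,y)\mapsto m(y)$. The *message* of a node is the conditional mean of its $w_\xi$ given the available observations.

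For laws on $\mathcal S$, let $\operatorname{dist}$ be the 1-Wasserstein distance. Write $\nu\preceq\nu'$ if $\int g\,d\nu\le\int g\,d\nu'$ for all convex Lipschitz $g$. Equivalently, there is a coupling with $m=E[m'\mid m]$ (Strassen, 1965). More observations give a larger message law. The largest is the law $\nu_\infty$ of $w_\xi$.

Put $[\nu]=\{\nu':\nu'\preceq\nu\}$, and let $\Pi_j$ be finite-rank orthogonal projections increasing to the identity. Then $\int\|m-\Pi_jm\|\,d\nu\to0$ uniformly on $[\nu_\infty]$. So $[\nu_\infty]$ is compact, and monotone families in it converge.

*Pins.* Let $J_1,J_2,\dots$ be i.i.d. uniform nodes. Let $\mathcal O_k$ be generated by $\mathbf A$, $\mathbf X$ and the *pins* $(J_s,\xi_{J_s})$, $s\le k$. Let $\hat\nu_k$ be the empirical law of the $n$ messages given $\mathcal O_k$.

*Poisson trees.* Let $\nu$ be a law on $\mathcal S$ with mean $D_\nu$. For the points $m_1,\dots,m_r$ of a Poisson process of intensity $d\cdot\nu$, set

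$$\Lambda=e^{d(1-D_\nu)}\prod_{a\le r}m_a,\qquad c_0^r\le\Lambda\le e^d. \tag{3}$$

Then $\Lambda(y)$ is the likelihood ratio of the process with intensity $d\,m(y)\nu(\mathrm dm)$. Let $\mathsf B_d\nu$ be the law of the message of a node $(\xi,x)$ when we observe $x$ and this process at $y=\xi$. That message is $E_\xi[w_\xi\Lambda(\xi)]/E_\xi\Lambda(\xi)$, so $\mathsf B_d$ is Lipschitz.

Suppose $d\le d'$ and $\nu\preceq\nu'$. Applying Strassen's coupling to each point and adding independent points gives

$$\Lambda=E[\Lambda'\mid\Lambda],\qquad\text{and hence}\qquad\mathsf B_d\nu\preceq\mathsf B_{d'}\nu'. \tag{4}$$

In a *Poisson tree*, the root is at level 1 and has position $\xi\sim\pi$. A node at position $y$ has children with intensity $dW(y,y')\pi(\mathrm dy')$. Attributes are drawn given the positions. If the observations at and below a child yield a message with law $\nu$ under the prior $\pi$, then the children's messages have intensity $d\,m(y)\nu(\mathrm dm)$. So the parent's message has law $\mathsf B_d\nu$.

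Along a path from the root, let $\Lambda_i$ be the factor (3) formed from the off-path messages received at level $i$. Mecke's formula (Last and Penrose, 2017, Chapter 4) gives, for functions $F$ of the positions, attributes and factors on the path,

$$E\sum_{\text{paths to level }\ell}F=d^{\ell-1}E\big[\Lambda_1(\xi_1)W(\xi_1,\xi_2)\Lambda_2(\xi_2)\cdots\Lambda_\ell(\xi_\ell)\,F\big]. \tag{5}$$

On the right, the $(\xi_i,x_i)$ are i.i.d., and the $\Lambda_i$ are drawn independently as in (3). The same formula holds for a pair of paths, with one factor $dW$ per edge and one factor $\Lambda$ per node of their union.

*Finite trees.* Let $\mathcal T_\ell$ be the set of rooted trees with at most $\ell+1$ levels, with root $o$. The nodes at level $\ell+1$ are *outer*, and the others are *inner*. Let $\mathcal T_\infty$ be the set of all finite rooted trees, with every node inner. For a tree $t$ with $|t|$ nodes, put

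$$\mu_t=\frac{d^{|t|-1}}{|\mathrm{Aut}(t)|},\qquad \omega_t=\prod_{i\text{ inner}}e^{-dD(\xi_i)}\prod_{ij\in t,\ i,j\text{ inner}}W(\xi_i,\xi_j),$$

where the inner nodes are fresh i.i.d. nodes. The generating functions satisfy $G_\ell(s)=se^{G_{\ell-1}(s)}$, so $\sum_{\mathcal T_\ell}\mu_tC^{|t|}<\infty$ for every $C$. The sum over $\mathcal T_\infty$ is finite for small $d$, because $\sum_{|t|=j}1/|\mathrm{Aut}(t)|=j^{j-1}/j!\le e^j$.

Suppose $t$ has $r$ outer nodes, whose parents have positions $y_1,\dots,y_r$. With further i.i.d. uniform nodes $v=(v_1,\dots,v_r)$ of the graph, define

$$\Gamma^k=E\Big[\prod_{a\le r}W(\xi_{v_a},y_a)\,\Big|\,\mathcal O_k,v\Big],$$

where the $y_a$ are held fixed in the expectation.

**Proof of Theorem 1.** Rename the two degrees $d_1<d_3$, and fix $d_2$ between them. Suppose, for a contradiction, that $I(\lfloor d_1/\rho\rfloor,\rho)\to\infty$ along a subsequence. We use four lemmas, which are proved afterwards.

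**Lemma 2.** *(a) For $k'\ge k$ and $|f|\le1$,*

$$E\big(E[f(\xi_1)\mid\mathcal O_k]\big)^2\le2\sum_{t\in\mathcal T_\ell}\mu_t\,E\frac{\big(E_\xi[f(\xi_o)\omega_t\Gamma^{k'}]\big)^2}{E_\xi[\omega_t\Gamma^{k'}]}+\frac{C_\ell(k+1)}n .$$

*(b) With the variance taken over $x_o$ alone,*

$$I(n,\rho)\le C+n\sum_{t\in\mathcal T_1}\mu_tC^{|t|}\,E\operatorname{Var}_{x_o}\big(E_\xi[\omega_t\Gamma^0]\big).$$

*For small $d$ the same bound holds with $\mathcal T_\infty$ in place of $\mathcal T_1$, with $C$ independent of $d$.*

**Lemma 3.** *(a) Let $f_1,\dots,f_r:\Omega\to[0,1]$, and let $k'$ be uniform on $\{k,\dots,k+L-1\}$. Given $\mathcal O_k$, the mean of*

$$\Big|E\Big[\prod_af_a(\xi_{v_a})\,\Big|\,\mathcal O_{k'},v\Big]-\prod_aE[f_a(\xi_{v_a})\mid\mathcal O_{k'},v]\Big|$$

*is at most $r\sqrt{r/L}$.*

*(b) Pass to a subsequence on which $E\hat\nu_{\lfloor h'n\rfloor}$ converges for every rational $h'>0$. For $h\ge0$, let $\nu_h$ be the limit of these limits as $h'\downarrow h$. For every $\gamma>0$ there is $h_1>h$ such that, uniformly in $k\le h_1n$,*

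$$P\{\operatorname{dist}(\hat\nu_k,[\nu_h])>\gamma\}=O(1/n).$$

*For all but countably many $h$, the condition $k/n\to h$ implies that $\hat\nu_k\to\nu_h$ in probability.*

From now on, $\nu_h$ denotes this increasing, right-continuous family at degree $d_2$.

**Lemma 4.** *For every $h\ge0$,*

$$\nu_h=e^{-h}\mathsf B_{d_2}\nu_h+(1-e^{-h})\nu_\infty ,\qquad\text{so that}\qquad \mathsf B_{d_2}\nu_h\preceq\nu_h. \tag{6}$$

*There is a σ-field $\mathcal F$ on $\Omega$ with the following properties. The function $D$ and $\nu_0$-almost every $m$ are $\mathcal F$-measurable. Put $\bar W=E_{\pi\otimes\pi}[W\mid\mathcal F\otimes\mathcal F]$ and $\phi=W-\bar W$. For almost every $y$ and every bounded $\mathcal F$-measurable $g$,*

$$E[g(\xi)\mid x]=Eg(\xi),\qquad E[\phi(\xi,y)g(\xi)\mid x]=0. \tag{7}$$

Write $\bar m=E_\pi[m\mid\mathcal F]$ and $\mathcal M(\nu)=\int\|m-\bar m\|^2d\nu$. By (7), $w_\xi-\overline{w_\xi}=\phi(\xi,\cdot)$. Also, $\mathcal M$ vanishes on $[\nu_0]$.

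Let $\lambda_1,\dots,\lambda_\ell$ be laws with mean $D$, and let $\Lambda_i$ be independent factors (3) drawn from them. Define

$$K_\ell(y,y')=E_\xi\big[\phi(y,\xi_1)\Lambda_1(\xi_1)\phi(\xi_1,\xi_2)\cdots\Lambda_\ell(\xi_\ell)\phi(\xi_\ell,y')\big],$$

$$Z_\ell=E_\xi\big[\Lambda_1(\xi_1)W(\xi_1,\xi_2)\cdots\Lambda_\ell(\xi_\ell)\big],$$

$$\chi_\ell(d;\lambda_1,\dots,\lambda_\ell)=\operatorname*{ess\,sup}_{y,y'}\ d^\ell\,E\frac{K_\ell(y,y')^2}{Z_\ell}.$$

Here $K_0=\phi$ and $Z_0=1$. We write $\chi_\ell(d,\nu)$ when all $\lambda_i$ equal $\nu$. Three facts will be used.

- By (3), $\chi_\ell$ is bounded and Lipschitz in the $\lambda_i$.
- By (4) and the joint convexity of $K^2/Z$, the quantity $d^{-\ell}\chi_\ell$ is nondecreasing in $d$ and in each $\lambda_i$.
- If the $\Lambda_i$ are $\mathcal F$-measurable, then $K_\ell$ is unchanged when every $\phi$ except the first is replaced by $W$. This follows by applying (7) to $\xi_1,\xi_2,\dots$ in turn. The same holds from the other end. We call this the *replacement rule*.

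**Lemma 5.** *There is $h>0$ such that $\chi_\ell(d_1,\nu_h)\to0$ as $\ell\to\infty$.*

We now work at $d=d_1$ and $n=\lfloor d_1/\rho\rfloor$. Put $M(j)=E\|E[\phi(\xi_1,\cdot)\mid\mathcal O_j]\|^2$. This is nondecreasing in $j$ and at most one.

*Step 1: choosing the number of pins.* Define $\bar\Gamma^j$ like $\Gamma^j$, with $\bar W$ in place of $W$. Telescoping gives

$$\Gamma^j-\bar\Gamma^j=\sum_aE\Big[\phi(\xi_{v_a},y_a)\prod_{b<a}\bar W(\xi_{v_b},y_b)\prod_{b>a}W(\xi_{v_b},y_b)\,\Big|\,\mathcal O_j,v\Big]. \tag{8}$$

In term $a$, condition first on the $\xi_{v_b}$ with $b\ne a$. These act as $r-1$ further pins, so

$$E(\Gamma^j-\bar\Gamma^j)^2\le r^2M(j+r). \tag{9}$$

For $t\in\mathcal T_1$, the quantity $E_\xi[\omega_t\bar\Gamma^0]$ does not depend on $x_o$, by (7). Lemma 2(b) and (9) therefore give $I(n,\rho)\le C+CR$, where $R=n\sup_j2^{-j}M(j)$. Hence $R\to\infty$.

Put $\epsilon=R^{-1/2}$. Let $k$ maximize $(1+\epsilon)^{-k}M(k)$, and write $M=M(k)$. Then $nM\ge(1+\epsilon k)R$, so

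$$M(k+j)\le(1+\epsilon)^jM\quad(j\ge0),\qquad (k+1/\epsilon)/n\le\epsilon M. \tag{10}$$

In particular, $k=o(n)$, and any error of order $(k+1)/n$ is $o(M)$.

Let $k'$ be uniform on $\{k,\dots,k+L-1\}$, with $L=\lceil\epsilon^{-1/2}\rceil$. Write $\Gamma=\Gamma^{k'}$ and $\bar\Gamma=\bar\Gamma^{k'}$, and put

$$u_i(y)=E[\phi(\xi_i,y)\mid\mathcal O_k],\qquad \bar m_i(y)=E[\bar W(\xi_i,y)\mid\mathcal O_{k'}],\qquad s(y)=\frac1n\sum_iu_i(y)^2 .$$

Thus $M=E\int s\,d\pi$.

Integrating the inner nodes from the bottom up with (7) shows that $E_\xi[\phi(\xi_o,y)\omega_t\bar\Gamma]=0$. Apply Lemma 2(a) with $f=\phi(\cdot,y)$. By (9) and (10), the term of $t$ is at most $\mu_tC^{|t|}M$. Taking $\ell=1$ gives

$$Es(y)\le CM\quad\text{for almost every }y. \tag{11}$$

For any fixed $\ell\ge2$, integrating over $y$ gives

$$M\le2\sum_{t\in\mathcal T_\ell}\mu_tE\frac{\|N\|^2}{Z}+o(M), \tag{12}$$

where $N=E_\xi[\phi(\xi_o,\cdot)\omega_t(\Gamma-\bar\Gamma)]$ and $Z=E_\xi[\omega_t\Gamma]$. The terms divided by $M$ are dominated by a summable sequence. We may therefore estimate each fixed term up to $o(M)$.

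*Step 2: the other messages are typical.* Lemma 3(b) at degree $d_1$ yields a family $\nu'_h$. With probability tending to one, $\lceil2hd_2/\rho\rceil$ pins in the larger graph put at least $hn$ pins on its first $n$ nodes. So $\nu_0'\preceq\nu_0$. Since $k'=o(n)$,

$$P\{\operatorname{dist}(\hat\nu_{k'},[\nu_0])>\gamma\}=O(1/n)\quad\text{for every }\gamma>0. \tag{13}$$

Define $s'$ like $s$, with $k'$ in place of $k$. Then $\int s'd\pi=\mathcal M(\hat\nu_{k'})\le\operatorname{dist}(\hat\nu_{k'},[\nu_0])$.

For almost every $y$ and every $\gamma>0$, the set $V=\{y':\|\phi(\cdot,y)-\phi(\cdot,y')\|^2<\gamma\}$ has positive measure. Let $g$ be the average of $(\phi(\cdot,y)-\phi(\cdot,y'))^2$ over $y'\in V$, so that $Eg(\xi)<\gamma$. Then

$$s'(y)\le\frac2{\pi(V)}\int s'd\pi+2E\Big[\frac1n\sum_ig(\xi_i)\,\Big|\,\mathcal O_{k'}\Big].$$

By (13) and Chebyshev's inequality, $P\{s'(y)>5\gamma\}=O(1/n)$.

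Let $\delta_a\in[0,1]$ be the maximum, over all choices $V_b\in\{W,\bar W\}$, of

$$\Big|E\Big[\prod_{b\ne a}V_b(\xi_{v_b},y_b)\,\Big|\,\mathcal O_{k'},v\Big]-\prod_{b\ne a}\bar m_{v_b}(y_b)\Big| .$$

This does not involve $v_a$, and $s(y)$ is $\mathcal O_k$-measurable. For $y,y_1,\dots,y_r$ in a fixed set of full measure, Lemma 3(a) and (11) therefore give

$$E[u_{v_a}(y)^2\delta_a]=E[s(y)\delta_a]\le\frac{C^rM}{\sqrt L}+\sum_{b\ne a}E\big[s(y)\sqrt{s'(y_b)}\big]=o(M). \tag{14}$$

The last equality holds because each summand is at most $C\sqrt\gamma M+O(1/n)$, for every $\gamma$. The left side is also at most $CM$. By dominated convergence, (14) persists after integration over any fixed joint law of $(y,y_1,\dots,y_r)$ with marginals $\pi$.

*Step 3: linearization.* Put

$$\Gamma^*=\prod_a\bar m_{v_a}(y_a),\qquad \Sigma=\sum_a\frac{u_{v_a}(y_a)}{\bar m_{v_a}(y_a)} .$$

In term $a$ of (8), with $j=k'$, again condition first on the other $\xi_{v_b}$. The resulting conditional mean of $\phi(\xi_{v_a},y_a)$ differs from $u_{v_a}(y_a)$ in mean square by at most $M(k+L+r)-M$. This is $o(M)$ by (10). Together with (14), it gives

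$$E(\Gamma-\bar\Gamma-\Gamma^*\Sigma)^2=o(M).$$

Let $N^*=E_\xi[\phi(\xi_o,\cdot)\omega_t\Gamma^*\Sigma]$ and $Z^*=E_\xi[\omega_t\Gamma^*]$. Trees with $r=0$ contribute nothing, so assume $r\ge1$. For every $a$ we have $\Gamma\ge c_0(\Gamma^*-\delta_a)$. Since $Z,Z^*\ge C^{-|t|}$,

$$\frac1Z\le\frac2{c_0Z^*}+C^{|t|}\min_aE_\xi\delta_a .$$

Moreover, $\|N^*\|^2\le r\sum_aE_\xi u_{v_a}(y_a)^2$. Another use of (14) yields

$$E\frac{\|N\|^2}Z\le\frac4{c_0}E\frac{\|N^*\|^2}{Z^*}+o(M).$$

Finally, in the factors of $\omega_t$ at level $\ell$, replace $D$ by $\hat D=n^{-1}\sum_i\bar m_i$. Since $E\|\hat D-D\|^2\le1/n$, this costs a factor 2 and an error $C^{|t|}/n$.

For fixed $\mathcal O_{k'}$, the weights $\mu_t\omega_t\Gamma^*$ now form a probability law, whose expectation we denote by $\mathsf E$. It describes a Poisson tree with $\ell$ levels, in which each node $z$ at level $\ell$ receives a Poisson process of indices $i\in\{1,\dots,n\}$ with intensity $d\,\bar m_i(\xi_z)/n$. Let $\mathcal I$ consist of the tree, the attributes and these indices. Then (12) becomes

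$$M\le\frac{16}{c_0}E\mathcal Q+o(M),\qquad \mathcal Q=\mathsf E\Big\|\mathsf E\Big[\phi(\xi_o,\cdot)\sum_z\sum_{i\text{ at }z}\frac{u_i(\xi_z)}{\bar m_i(\xi_z)}\,\Big|\,\mathcal I\Big]\Big\|^2. \tag{15}$$

*Step 4: decoupling.* Take $h$ from Lemma 5, and mark each node at level $\ell$ independently with probability $q=1-e^{-h}$. Let $\mathcal I^-$ consist of the tree, the attributes, the marks, the indices at unmarked nodes, and the $\mathcal F$-measurable functions of $\xi_z$ for marked $z$.

Each $\bar m_i$ is $\mathcal F$-measurable. So, given $\mathcal I^-$, the indices at marked nodes form independent Poisson processes that are independent of the latent positions. Put $T_zu=\mathsf E[\phi(\xi_o,\cdot)u(\xi_z)\mid\mathcal I^-]$. Jensen's inequality and the Poisson variance formula give

$$\begin{aligned}\mathcal Q&\le q^{-2}\,\mathsf E\Big\|\sum_{z\text{ marked}}\sum_{i\text{ at }z}\frac{T_zu_i}{\bar m_i(\xi_z)}\Big\|^2\\&\le\frac{d^2}{q^2}\mathsf E\Big\|\sum_{z\text{ marked}}T_z\hat u\Big\|^2+\frac d{c_0q^2n}\sum_i\mathsf E\sum_{z\text{ marked}}\|T_zu_i\|^2,\end{aligned} \tag{16}$$

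where $\hat u=n^{-1}\sum_iu_i$. The first term is at most $C_\ell q^{-2}\|\hat u\|^2$. Since $E\phi(\xi,\cdot)=0$, we have $E\|\hat u\|^2\le1/n=o(M)$.

Let $\lambda_j$ be the law of the messages received at level $j$ under $\mathcal I^-$. With a bar denoting the image under $m\mapsto\bar m$,

$$\lambda_{\ell-1}=(1-q)\,\mathsf B_d\overline{\hat\nu_{k'}}+q\,\overline{\nu_\infty},\qquad \lambda_{j-1}=\mathsf B_d\lambda_j. \tag{17}$$

All these messages are $\mathcal F$-measurable, by (7). The replacement rule therefore gives

$$\mathsf E[\phi(\xi_o,\cdot)\mid\mathcal I^-,\xi_z=y]=K_{\ell-1}(\cdot,y)/Z(y).$$

Here $Z(y)$ is $Z_{\ell-1}$ with the extra factor $W(\xi_{\ell-1},y)$ inside the expectation, so $Z(y)\ge c_0Z_{\ell-1}$. By Jensen's inequality and (5),

$$\begin{aligned}\mathsf E\sum_{z\text{ marked}}\|T_zu\|^2&\le q\,d^{\ell-1}\int u(y)^2\,E\frac{\|K_{\ell-1}(\cdot,y)\|^2}{Z(y)}\,\pi(\mathrm dy)\\&\le\frac q{c_0}\,\chi_{\ell-1}(d;\lambda_1,\dots,\lambda_{\ell-1})\,\|u\|^2 .\end{aligned}$$

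If $\hat\nu_{k'}$ in (17) is replaced by an element of $[\nu_0]$, then (4) and (6) show that every $\lambda_j\preceq\nu_h$. By (13) and the Lipschitz properties, the last $\chi_{\ell-1}$ is thus at most $\chi_{\ell-1}(d_1,\nu_h)+\gamma$, except with probability $O(1/n)=o(M)$. Here $\gamma>0$ is arbitrary. Substituting into (16) and (15),

$$M\le\frac{16d_1}{c_0^3q}\,\chi_{\ell-1}(d_1,\nu_h)\,M+o(M).$$

By Lemma 5, the coefficient is below $1/2$ for a large fixed $\ell$. Since $M>0$, this is a contradiction. □

**Proof of Lemma 2.** Fix a copy of $t$ in $\{1,\dots,n\}$ rooted at node 1. Given all positions, write $\rho^{|t|-1}\tilde\omega_t$ for the probability that the edges meeting the inner nodes are exactly those of the copy. The logarithm of the product of the non-edge factors is

$$-\rho\sum_{i\text{ inner}}\sum_{j\ne i}W(\xi_i,\xi_j)+O(|t|^2/n).$$

A variance bound for these sums gives

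$$C^{-|t|}\le\tilde\omega_t\le1,\qquad E\Big(\tilde\omega_t-\omega_t\prod_{a\text{ outer}}W(\xi_a,y_a)\Big)^2\le\frac{C^{|t|}}n. \tag{18}$$

The number of copies times $\rho^{|t|-1}$ is at most $\mu_t$, and is asymptotic to $\mu_t$.

(a) Except with probability $C_\ell(k+1)/n$, the edges meeting the ball of radius $\ell-1$ about node 1 form a copy of some $t\in\mathcal T_\ell$ with no inner node pinned. By Bayes' formula, such a copy contributes $\rho^{|t|-1}E[\tilde N^2/\tilde Z]$, restricted to the event that no inner node is pinned. Here $\tilde N$ and $\tilde Z$ are the conditional means of $f(\xi_o)\tilde\omega_t$ and $\tilde\omega_t$, given all observations except the edge indicators at inner nodes.

The map $(N,Z)\mapsto N/\sqrt Z$ is $C^{|t|}$-Lipschitz on the relevant range. So (18) lets us replace $\tilde\omega_t$ by its approximation, at the cost of a factor 2 and an error $C^{|t|}/n$.

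The outer nodes now enter only through their posterior in the graph without the inner nodes. By the joint convexity of $N^2/Z$, we may enlarge that graph to $n$ nodes and add $k'-k$ pins. Making the first $k$ pins and the outer nodes i.i.d. uniform changes their law by at most $C^{|t|}(k+1)/n$ in total variation. Summing over $t$ proves (a).

(b) The attributes are independent, so $I(n,\rho)\le nI(x_1;\mathbf A,x_2,\dots,x_n)$. Bound this last information by the corresponding $\chi^2$-divergence. A copy of $t$ contributes $\rho^{|t|-1}E[\operatorname{Var}_{x_o}\tilde Z/E_{x_o}\tilde Z]$ to it. The copies of stars exhaust all outcomes, so (18) gives the first claim.

With $\mathcal T_\infty$, we cover all outcomes in which the component of node 1 is a tree. The component has $j$ nodes and contains a cycle with probability at most $Cj^2(ed)^{j-1}\rho$. On that event, the likelihood ratio for $x_1$ is at most $C^j$, by (18) for stars. For small $d$, these outcomes contribute $O(1/n)$. All constants are uniform in $d\le1$. □

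**Proof of Lemma 3.** (a) Let $b_j$ be the conditional mean of $n^{-1}\sum_i(E[f_a(\xi_i)\mid\mathcal O_j])^2$ given $\mathcal O_k$. For $j\ge k$, it is nondecreasing and lies in $[0,1]$.

Revealing $\xi_{v_1},\dots,\xi_{v_{a-1}}$ amounts to adding $a-1$ pins. So the posterior covariance of $f_a(\xi_{v_a})$ and $\prod_{a'<a}f_{a'}(\xi_{v_{a'}})$ has conditional mean square at most $b_{k'+r}-b_{k'}$. The average of this over $k'$ is at most $r/L$. Take square roots and sum over $a$.

(b) Let $H$ be the binary entropy. For a continuous affine $b:\mathcal S\to[1/4,3/4]$ of the form $b(m)=p+\langle f,m\rangle$, put $\Psi_b(\nu)=\int H(b(m))\,d\nu$. These functionals separate laws. Indeed, scaling $f$ and differentiating $j$ times yields $H^{(j)}(p)\int\langle f,m\rangle^jd\nu$, and $H^{(j)}$ does not vanish identically.

Take rationals $h<h_1<h_2<h_3$, and put $k_i=\lfloor h_in\rfloor$. Let the $Y_s$ be conditionally independent Bernoulli variables with means $b(w_{\xi_{J_s}})$. For $i=1,2$, set

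$$F_i=-\log P\big(Y_s,\ k_i<s\le k_{i+1}\ \big|\ \mathcal O_{k_i},J_1,\dots,J_{k_3}\big).$$

We claim that $\operatorname{Var}F_i=O(n)$. By Bayes' formula, $F_i$ is a difference of two logarithms of integrals against a product measure. The factor of this measure at node $j$ is the law of $\xi_j$ given $x_j$, or a point mass if $j$ is pinned. Both integrands have a factor $W$ for each edge and a factor $1-\rho W$ for each non-edge. One of them also has a factor in $[1/4,3/4]$ for each $Y_s$.

Deleting all factors that involve node $j$ changes either logarithm by at most $C(1+\deg j+\#\{s\le k_3:J_s=j\})$. It also removes all dependence on that node. Generate the edges and the $Y_s$ from independent uniforms. Resampling one pair $(\xi_j,x_j)$, one $J_s$, or the uniform of one $Y_s$ then changes $F_i$ by $O(1)$ in mean square. Resampling the uniform of one edge changes it by $O(\rho)$ in mean square. The Efron–Stein inequality proves the claim.

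For $k\le k_1$, put $e_j=E[\Psi_b(\hat\nu_j)\mid\mathcal O_k]$. This is nonincreasing in $j\ge k$. The chain rule for entropy gives

$$e_{k_3}\le\frac{E[F_2\mid\mathcal O_k]}{k_3-k_2}\le e_{k_2}\le\frac{E[F_1\mid\mathcal O_k]}{k_2-k_1}\le e_{k_1}.$$

Both fractions have variance $O(1/n)$. Their means lie between $Ee_{k_3}$ and $Ee_{k_1}$, whose limits are as close to $\Psi_b(\nu_h)$ as we wish once $h_3$ is close to $h$.

Put $\tilde\nu=E[\hat\nu_{k_2}\mid\mathcal O_k]$, so that $\Psi_b(\tilde\nu)=e_{k_2}$. For any finite set of functions $b$, we can thus make each $|\Psi_b(\tilde\nu)-\Psi_b(\nu_h)|$ smaller than a prescribed constant, except with probability $O(1/n)$.

The set $\mathcal S$ is weakly compact, and the $\Psi_b$ are continuous and separating for the corresponding topology on laws. So finitely many of them control the distance between the $\Pi_j$-marginals of $\tilde\nu$ and $\nu_h$. Moreover,

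$$\int\|m-\Pi_jm\|\,d\tilde\nu\le E\Big[\frac1n\sum_i\|w_{\xi_i}-\Pi_jw_{\xi_i}\|\,\Big|\,\mathcal O_k\Big].$$

For large $j$, this is below $\gamma/3$ except with probability $O(1/n)$. Hence $\operatorname{dist}(\tilde\nu,\nu_h)\le\gamma$, except with probability $O(1/n)$.

Now $\hat\nu_k\preceq\tilde\nu$. Couple $m\sim\hat\nu_k$ and $m'\sim\tilde\nu$ so that $m=E[m'\mid m]$, and couple $m'$ optimally with $m''\sim\nu_h$. The law of $E[m''\mid m]$ lies in $[\nu_h]$ and is within $\gamma$ of $\hat\nu_k$. This proves the first assertion.

The monotone family $\nu_h$ has at most countably many discontinuities. At any other $h>0$, every limit in law of $\hat\nu_k$ is a random element of $[\nu_h]$ with mean $\nu_h$. It therefore equals $\nu_h$. □

**Proof of Lemma 4.** Work at $d=d_2$. Let $h>0$ be a continuity point, and choose $k$ uniformly from the integers in $[hn,hn+\sqrt n]$. Attach a new, unpinned node 0 to the graph.

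By (18) for stars and Lemma 3, the posterior of its neighbours asymptotically factorizes, and their messages are asymptotically drawn from $\nu_h$ as in (3). This has two consequences.

- The message of node 0 has limit law $\mathsf B_d\nu_h$.
- The total variation distance between the joint law of $x_0$ and all other observations, and the product of their laws, tends to
$$\tau(\nu_h)=\tfrac12E\Big|E_\xi\Lambda(\xi)-\int\Lambda\,d\pi\Big|.$$

We compare this graph with one on $n$ nodes. Deleting node $n$ loses $O_P(1)$ pins. Conversely, node $n$ and its edges can be simulated from $O_P(1)$ extra pins: select candidate neighbours with probability $\rho$, and accept each with probability $W$. With probability tending to one, node 0 is not a candidate.

So the message law of node 0 lies asymptotically, in the order $\preceq$, between those of an unpinned node in the $n$-node graph with $k-\sqrt n$ and $k+\sqrt n$ pins. Both tend to $e^h\{\nu_h-(1-e^{-h})\nu_\infty\}$. This proves (6) at continuity points, and right-continuity extends it to all $h\ge0$.

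Next, enlarge the graph to $n_3=\lfloor d_3/\rho\rfloor$ nodes, and condition on the pinned set $S$. Let $i_0$ be the mutual information between $x_0$ and the other observations above. Each of the $n_3-n$ new nodes can play the role of node 0. The chain rule therefore gives

$$(n_3-n)\,i_0\le I(\mathbf X_{S^c};\mathbf A\mid\mathbf X_S,\xi_S)\le I(n_3,\rho)+Ck\,n_3\rho .$$

The last term bounds the information in the edges meeting $S$, using $\mathrm{KL}(\mathrm{Bernoulli}(\rho W)\|\mathrm{Bernoulli}(\rho))\le C\rho$. By hypothesis, $I(n_3,\rho)=o(n)$. Pinsker's inequality gives $\tau(\nu_h)\le C\sqrt h$, and hence $\tau(\nu_0)=0$.

Let $\mathcal F$ be generated by a countable dense subset of the support of $\nu_0$. The mean $D$ of $\nu_0$ is $\mathcal F$-measurable. From $\tau(\nu_0)=0$ and $\mathsf B_d\nu_0=\nu_0$ we obtain

$$E[g(\xi)\mid x]=Eg(\xi),\qquad E[(w_\xi-\overline{w_\xi})g(\xi)\mid x]=0$$

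for $g=e^{-dD}m_1\cdots m_r$, for every $r\ge0$ and $\nu_0^{\otimes r}$-almost all tuples. By continuity, these identities hold for all tuples in the support. By the monotone class theorem, they hold for all bounded $\mathcal F$-measurable $g$.

Averaging the second identity over $x$ shows that conditioning $W$ on $\mathcal F$ in its first argument already yields $\bar W$. By symmetry, $\overline{w_\xi}=\bar W(\xi,\cdot)$. This gives (7). □

**Proof of Lemma 5.** Split a path at one of its nodes. By (3), (C2) and Jensen's inequality,

$$\chi_{j+\ell+1}(d,\nu)\le C_1\chi_j(d,\nu)\chi_\ell(d,\nu), \tag{19}$$

with $C_1$ uniform in $\nu$ and in $d\le d_2$. Removing the two end nodes in the same way gives

$$\chi_{\ell+2}(d,\nu)\le C\,d^\ell\,E\big[\|K_\ell\|^2_{L^2(\pi\otimes\pi)}/Z_\ell\big]. \tag{20}$$

Write $d=d_2$ and $\chi_\ell=\chi_\ell(d_2,\nu_0)$. By (19) and Fekete's lemma, $\varrho=\lim\chi_\ell^{1/\ell}$ exists. We show that $\varrho\le1$.

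Consider a Poisson tree with $\ell$ levels whose last level receives messages from $\nu_0$. By (6), the messages at every level then have law $\nu_0$. In addition, give each node $z$ at level $\ell$ an observed Poisson process of *probes* $y\in\Omega$, with intensity $\epsilon W(\xi_z,y)\pi(\mathrm dy)$.

The probes at $z$ can be simulated by revealing $\xi_z$ with probability $1-e^{-\epsilon}$. By (4) and (6), the root message given everything, including the probes, has law $\preceq\nu_\epsilon$.

Define

$$S=\sum_{\text{probes }y}K_\ell(\cdot,y)/Z_\ell ,$$

where $K_\ell$ and $Z_\ell$ are formed along the path to the probe, using messages computed without the probes. Since $S$ is observable, the Cauchy–Schwarz inequality gives

$$\big(E\langle\phi(\xi_o,\cdot),S\rangle\big)^2\le\mathcal M(\nu_\epsilon)\,E\|S\|^2. \tag{21}$$

By (5), the replacement rule and (20),

$$E\langle\phi(\xi_o,\cdot),S\rangle=\epsilon\,d^{\ell-1}E\big[\|K_\ell\|^2_{L^2(\pi\otimes\pi)}/Z_\ell\big]\ge\epsilon\chi_{\ell+2}/C. \tag{22}$$

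By (5), the diagonal terms of $E\|S\|^2$ sum to at most $C\epsilon\chi_\ell$.

Now take two distinct probes $y_1,y_2$ whose paths have their last common node at level $j$. Let $(K^0,Z^0)$ be the path quantities of the $j-1$ nodes above that node. For $b=1,2$, let $(K^b,Z^b)$ be those of the $\ell-j$ nodes below it on branch $b$. Let $\Lambda$ be the factor formed from the $r$ remaining messages at the common node. The summand of the first probe has numerator

$$E_\xi\big[K^0(\cdot,\xi)\,\Lambda(\xi)\,m(\xi)\,K^1(\xi,y_1)\big]$$

and denominator at least $c_0^{r+3}Z^0Z^1$. Here $m\in[c_0,1]$ is the message from branch 2, or $m=1$ if $j=\ell$. Neither $m$ nor the denominator depends on the probes. The second summand is symmetric, and we call its integration variable $\xi''$.

In the pair version of (5), integrate out all positions on the paths except the position $\xi'$ of the common node. The weight becomes

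$$\epsilon^2d^{\,j-1+2(\ell-j)}\,R^0(\xi')\,\Lambda(\xi')\,R^1(\xi',y_1)\,R^2(\xi',y_2).$$

Here $0\le R^0\le Z^0$, and $R^b$ is $K^b$ with every $\phi$ replaced by $W$. By (7) and the replacement rule from the right,

$$\langle K^b(\xi,\cdot),R^b(\xi',\cdot)\rangle=\langle K^b(\xi,\cdot),K^b(\xi',\cdot)\rangle .$$

After integrating over $y_1$ and $y_2$, these pairs therefore contribute at most $\epsilon^2d^{\,j-1+2(\ell-j)}$ times

$$E\Big[C^{r+1}\,\frac{\|K^0(\cdot,\xi)\|\|K^0(\cdot,\xi'')\|}{Z^0}\cdot\frac{\|K^1(\xi,\cdot)\|\|K^1(\xi',\cdot)\|}{Z^1}\cdot\frac{\|K^2(\xi'',\cdot)\|\|K^2(\xi',\cdot)\|}{Z^2}\Big].$$

The three pairs $(K^b,Z^b)$, the Poisson count $r$ and the triple $(\xi,\xi',\xi'')$ are mutually independent. Each of $\xi,\xi',\xi''$ has law $\pi$. Conditioning on the triple and applying the Cauchy–Schwarz inequality to each fraction yields

$$E\|S\|^2\le C\epsilon\chi_\ell+C\epsilon^2\sum_{j=1}^\ell\chi_{j-1}\chi_{\ell-j}^2. \tag{23}$$

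Suppose $\varrho>1$, and choose $\varrho_1$ with $\varrho_1<\varrho<\varrho_1^2$. The sequence $\chi_\ell/\varrho_1^\ell$ is unbounded, so it sets infinitely many records. Thus, for infinitely many $\ell$, we have $\chi_{\ell+2-i}\le\varrho_1^{-i}\chi_{\ell+2}$ for all $0\le i\le\ell+2$.

Along these $\ell$, take $\epsilon=1/\chi_{\ell+2}\to0$. Then (22) is bounded below, and (23) is at most $C+C\sum_j\chi_{j-1}\varrho_1^{-2j}<\infty$. But $\mathcal M(\nu_\epsilon)\to\mathcal M(\nu_0)=0$, which contradicts (21). Hence $\varrho\le1$.

It follows that $\chi_\ell(d_1,\nu_0)\le(d_1/d_2)^\ell\chi_\ell\to0$. Choose $\ell_0$ with $C_1\chi_{\ell_0}(d_1,\nu_0)<1$. By continuity, the same inequality holds with $\nu_h$ in place of $\nu_0$, for some $h>0$. Then (19) gives $\chi_\ell(d_1,\nu_h)\to0$. □

**Proof of Lemma 1.** (a) The law of the bounded variable $w_\xi$ is determined by its moments. So if $H_0$ fails, there are $r\ge1$ and a centred $f$ with $|f|\le1$ such that

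$$\tau_0=\big\|E[f(x)\,w_\xi^{\otimes r}]\big\|^2>0 .$$

For an $n\times n$ matrix $U$, put

$$\|U\|_\square=n^{-2}\max_{a,b\in[-1,1]^n}|a^\top Ub|,\qquad \tau(U)=n^{-2}\sum_{i,j}f(x_i)f(x_j)\Big(n^{-1}\sum_lU_{il}U_{jl}\Big)^r .$$

Let $U_0$ have entries $W(\xi_i,\xi_j)$ and zero diagonal. Then $\tau(U_0)\to\tau_0$ in probability. For $n\rho\ge1$, Bernstein's inequality and a union bound over sign vectors give $\|\mathbf A/\rho-U_0\|_\square\le C/\sqrt{n\rho}$ with probability at least $1-e^{-n}$.

Let $\hat U$ be a $[0,1]$-valued matrix nearest to $\mathbf A/\rho$ in this norm. Replacing the $2r$ factors one at a time, as in the counting lemma (Lovász, 2012), gives $|\tau(\hat U)-\tau(U_0)|\le2r\|\hat U-U_0\|_\square$. Hence $P\{\tau(\hat U)\ge\tau_0/2\}\to1$ uniformly over $n\rho\ge d_+$, for a large constant $d_+$.

Under $Q$ and given $\mathbf A$, the variable $\tau(\hat U)$ has mean at most $1/n$ and bounded differences $4/n$. So the same event has $Q$-probability at most $e^{-c'n}$. Now apply (2).

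(b) Apply Lemma 2(b) with $d=n\rho$ and $\mathcal T_\infty$, so that $\Gamma^0=1$. Expand $\exp(-d\sum_iD(\xi_i))$ in $E_\xi\omega_t$. Each factor $D(\xi_i)$ attaches a leaf to $i$ and averages over its attribute. So the coefficient of $d^j$ is a combination of averages of functions $g_{t'}$, where $t'$ has $|t|-1+j$ edges. This coefficient is constant if $|t|-1+j<\kappa$.

If $\kappa=\infty$, every variance vanishes. Otherwise, each of the finitely many trees with $|t|-1<\kappa$ has variance $O(d^{2(\kappa-|t|+1)})$, and so contributes $O(d^\kappa)$. For small $d$, the remaining trees also contribute $O(d^\kappa)$ in total. □

**Proof of Theorem 2.** Under $H_0$, the attributes are i.i.d. and independent of the graph and its thinnings. So each p-value is valid. The rejection thresholds sum to $\alpha$, which proves the level.

For the power statements we may pass to subsequences. We use two further lemmas, which need only (C1).

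**Lemma 6.** *If $\kappa<\infty$, $n\rho=O(1)$ and $n^{\kappa+1}\rho^\kappa\to\infty$, then $p_i\to0$ in probability for some fixed $i$.*

**Lemma 7.** *Let $j$ depend on $(n,\rho)$. If $2^{-j}n\rho\to d\in(0,\infty)$ and $I(n,2^{-j}\rho)\ge cn$, then $p_{ij}=O_P(1/n)$ for some fixed $i$.*

For part 1, choose $j=O(\log n)$ with $2^{-j}n\rho\in[d_+,2d_+)$. By Lemmas 1(a) and 7, $p_{ij}=O_P(1/n)$. The corresponding threshold is at least a constant times $(\log n)^{-2}$, so the test is consistent.

For part 2, consistency follows from Lemma 6 when $n\rho<d_+$, and from part 1 otherwise. If $n=O(n^*(\rho))$, then $n(n\rho)^\kappa=O(1)$ and $n\rho\to0$. Lemma 1(b) and (2) finish this case.

For part 3, define

$$n^*(\rho)=\min\{n:I(n,\rho)\ge\rho^{-1/2}\}.$$

By Lemma 1, this is finite, and $d_-\le\rho n^*(\rho)\le d_++\rho$ for small $\rho$. Sequences with $\rho$ bounded below are covered by part 1. So assume that $\rho\to0$ and $\rho n^*(\rho)\to d^*$.

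Let $n\ge(1+\varepsilon)n^*(\rho)$. By part 1, we may assume that $n\rho\to d\in(d^*,\infty)$. Suppose $I(n,\rho)=o(n)$ along a subsequence. Then Theorem 1, applied to two degrees in $(d^*,d)$, gives $I(n^*(\rho),\rho)=O(1)$. This contradicts the definition of $n^*$. Hence $I(n,\rho)\ge cn$ eventually, and Lemma 7 applies with $j=0$.

Let $n\le(1-\varepsilon)n^*(\rho)$. We have $I(n^*(\rho)-1,\rho)<\rho^{-1/2}=o(1/\rho)$. Theorem 1, applied to two degrees in $((1-\varepsilon)d^*,d^*)$, gives $I(n,\rho)=O(1)$. □

**Proof of Lemma 6.** Let $t$ have $\kappa$ edges and nonconstant $g_t$. By martingale convergence, there is a product $\mathcal C$ of cells with $E[g_t1_{\mathcal C}]>Eg_t\cdot P(\mathcal C)$. Let $T$ be the corresponding count, and put $\mu=n^{\kappa+1}\rho^\kappa$.

Two overlapping copies of $t$ form a connected graph on some $v\ge\kappa+1$ nodes. Such pairs contribute $O(n^v\rho^{v-1})=O(\mu)$ to $ET^2$. Disjoint copies are independent. Hence $T/\mu\to E[g_t1_{\mathcal C}]$ in probability.

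After a uniform permutation, any $2\kappa+2$ given nodes receive their attributes from other nodes, except with probability $O(1/n)$. The same two moment computations then give $T/\mu\to Eg_t\cdot P(\mathcal C)$ in probability. By Markov's inequality, the fraction of permutations exceeding the midpoint of the two limits tends to zero in probability. □

**Proof of Lemma 7.** The thinned graph follows (1) with density $2^{-j}\rho$. We rename this density $\rho$ and the graph $\mathbf A$. Put

$$T=\log P_\theta(\mathbf A\mid\mathbf X)+(\text{number of edges})\cdot\log n .$$

The added term does not affect the p-value, and it has the same mean under $P$ and $Q$. Gibbs' inequality gives

$$E_PT-E_QT\ge I(n,\rho)-E\,\mathrm{KL}\big(P(\cdot\mid\mathbf X)\,\|\,P_\theta(\cdot\mid\mathbf X)\big).$$

Let $z=z(\xi)$ take finitely many values, and let $q_\theta$ denote the label probabilities of the template. By the chain rule and convexity, the last divergence is at most

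$$n\,E\,\mathrm{KL}\big(P(z\mid x)\,\|\,q_\theta(z\mid x)\big)+\frac n2E\Big[dW\log\frac{dW}{B_{zz'}}-dW+B_{zz'}\Big]+o(n).$$

Here $W=W(\xi,\xi')$ and $z'=z(\xi')$ for an independent copy $\xi'$. First choose $z$ fine, and choose $B$ close to $d\,E[W\mid z,z']$. Then choose the partition of $\mathcal X$ fine, and choose $q_\theta$ close to the law of $z$ given the cell. By martingale convergence, some fixed template makes this bound at most $cn/2$. So $E_PT-E_QT\ge cn/2$.

Changing one attribute or one edge changes $T$ by $O(1)$. By the Efron–Stein inequality, $T$ therefore has variance $O(n)$ under both $P$ and $Q$.

The cells of the uniformly permuted attributes can be coupled with those of an i.i.d. sample independent of $\mathbf A$, so that the number of disagreements has second moment $O(n)$. To do so, match the two vectors of cell counts as far as possible and apply one common uniform permutation. Hence the permuted statistic has mean square distance $O(n)$ from $E_QT$.

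By Chebyshev's inequality, the observed statistic exceeds $E_QT+cn/4$ with probability tending to one, while the permuted statistic does so with probability $O(1/n)$. Markov's inequality gives $p_{ij}=O_P(1/n)$. □

**Proof of Corollary 1.** If the oracle is consistent, then $I(n,\rho)\to\infty$ by (2). In particular, $H_0$ fails. If $\kappa<\infty$, the lower bound in part 2 of Theorem 2 forces $n/n^*(\rho)\to\infty$, so the test is consistent along the same sequence. If $\kappa=\infty$, the lower bound in part 3 forces $\liminf n/n^*(\rho)\ge1$. Then $\lceil(1+\varepsilon)n\rceil\ge(1+\varepsilon/2)n^*(\rho)$ eventually, and part 3 gives consistency. □
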